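\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mu^{\bot}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Gap Theorem for the Transverse Matrix Measure:\\
Sublinear Thresholds for Convergence to a Limit Cycle\\ away from Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S(T)$ be the integral over $[0,T]$ of the transverse Jacobian matrix measure along a bounded trajectory that stays away from equilibria. The vector field is of class $C^{1+s}$ on $\R^n$, with $n\ge3$ and $1\le s\le2$. We show that a sublinear decrease of $S$ is enough to force convergence to an exponentially stable limit cycle. For $s<n-1$ it suffices that $S(T)\le-KT^{1-s/(n-1)}$ for one $T\ge2$, where $K$ depends on the system, and the exponent is optimal. In the remaining case, which includes all $C^3$ systems in $\R^3$, it suffices that $S(T)\le-K\log T$ for all large $T$. Here every $K>2$ works if the $\omega$-limit set has zero volume, and the number $2$ is optimal. As a consequence, a negative average along an Euler trajectory proves the existence of a stable limit cycle without any return test, under a priori conditions on the time-step and the duration.
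\end{abstract}

\section{Introduction}\label{sec:intro}
Let $x(t)$ be a solution of
\begin{equation}\label{eq:dyn}
\dot x(t)=f(x(t)),\qquad f:\R^n\to\R^n,\quad n\ge3,
\end{equation}
and let $J$ be the Jacobian matrix of $f$. The \emph{transverse matrix measure}, and its integral along the solution, are
\begin{equation}\label{eq:S}
\mb(x)=\max\{\ip{v}{J(x)v}:\ |v|=1,\ v\bot f(x)\},\qquad
S(T)=\int_0^T\mb(x(t))\,dt .
\end{equation}
Between times $0$ and $T$, an infinitesimal transverse perturbation is multiplied by at most $e^{S(T)}$.

The classical criterion for convergence to a limit cycle asks that $\mb\le-c<0$ on a compact forward invariant region without equilibria \cite{Borg,HO,MS,GHK}. Jerray and Fribourg \cite{JF} proposed to let $\mb$ change sign. They ask for a negative integral over one round, together with a set inclusion at the first return of an Euler trajectory. When $S(T)\le-cT$ along a bounded trajectory away from equilibria, a suitable return is automatic, by an argument going back to Pliss \cite{Pliss}; see \cite{Araujo,CY} for recent work of this type. In all these approaches $S$ decreases linearly.

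We ask how much contraction is really needed. Suppose that the trajectory is bounded and stays away from equilibria, and that $f$ is of class $C^{1+s}$ with $1\le s\le2$. At $s=1$ and $s=2$ this notation will mean that the derivatives of order $s$ are Lipschitz, so it covers $C^2$ and $C^3$ fields respectively. Put
\[
\beta=1-\frac{s}{n-1}.
\]
We have $\beta>0$, except in the \emph{critical case} $n=3$, $s=2$. With constants $K$ that depend on bounds for $f$ and on the region visited, our results are the following.
\begin{itemize}
\item If $\beta>0$, the inequality $S(T)\le-KT^\beta$ at a single time $T\ge2$ forces convergence to an exponentially stable limit cycle (Corollary~\ref{cor:one}). The exponent is optimal for every such $n$ and $s$ (Theorem~\ref{th:sharp}).
\item In the critical case, it suffices that $S(T)\le-K\log T$ for all large $T$. Every $K>2$ works if the $\omega$-limit set has zero volume, or if $\mb\le0$ along the trajectory (Theorem~\ref{th:gap}). The value $K=2$ fails for a polynomial system (Example~\ref{ex:two}).
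\item An average of $\mb$ below $-c$ along an Euler trajectory proves that \eqref{eq:dyn} has a stable limit cycle, provided the duration is at least $H_c/c$ and the time-step is at most $e^{-2H_c}$. Here $H_c=Kc^{1-(n-1)/s}$ if $\beta>0$, and $H_c=K\log^2(1/c)$ in the critical case (Theorem~\ref{th:euler}).
\end{itemize}
In $\R^3$ the threshold is thus $\sqrt T$ for a Lipschitz Jacobian. It remains a power of $T$ for every $s<2$, and it falls to $\log T$ in class $C^3$. Once $S$ passes the threshold it must decrease linearly, so the intermediate rates never occur.

To our knowledge, such a gap was previously available only in transverse dimension one, the setting of the Denjoy--Schwartz theory \cite{Schwartz}. Polterovich and Sodin \cite{PS} proved that the derivative of the $k$-th iterate of a $C^2$ diffeomorphism of the interval grows either exponentially or at most like $k^2$. Borichev \cite{Borichev} obtained the bound $\exp(Ck^{1-\alpha})$ in class $C^{1+\alpha}$. These are the one-dimensional counterparts of our constant $2$ and exponent $\beta$. In higher dimension, Norton and Sullivan \cite{NS} and Navas \cite{Navas} exclude wandering domains with conformal geometry for certain $C^3$ maps of the $2$-torus and $C^{k+1}$ maps of the $k$-torus. Bounded-orbit wandering domains of holomorphic maps were recently excluded in \cite{PRW,DPU}. We assume no conformality, and our main criterion involves only a finite piece of trajectory.

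The proof compares two pieces of the \emph{same} trajectory. Their distance is governed by the mean of the two values of $\mb$, with an error of order $s$ in the distance. For $s=2$ this is an analogue, for flows in any dimension, of the cross-ratio estimate of one-dimensional dynamics \cite{dMvS}. It surrounds the trajectory with a tube of explicit variable radius. A self-intersection of the tube produces a limit cycle, and a volume count bounds the contraction available to a tube without self-intersection.

\subsection*{Plan of the paper}
Section~\ref{sec:prelim} fixes the assumptions. Section~\ref{sec:exist} proves a finite-time criterion, which Section~\ref{sec:attr} applies to infinite trajectories and to Euler trajectories. Section~\ref{sec:sharp} constructs the counterexamples, and Section~\ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $B(p,r)$ for a closed ball, and $\xi_p(t)$ for the solution of \eqref{eq:dyn} with $\xi_p(0)=p$. For a compact set $\Omega$, let $\Omega_r$ be its closed $r$-neighborhood and let $V(r)=\vol(\Omega_r)$. The field $f$ is $C^1$ on $\R^n$, and we make the following standing assumption.
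\begin{itemize}
\item[(A)] There are $s\in[1,2]$ and $r_0,m,M>0$ such that, on $\Omega_{r_0}$, we have $m\le|f|\le M$, $\|J\|\le M$, and $J$ is $M$-Lipschitz. If $s>1$, then $J$ is moreover differentiable there, and $DJ$ is $(s-1)$-H\"older with constant $M$.
\end{itemize}
Unless stated otherwise, constants depend only on $n,s,r_0,m,M$. This includes $C$, whose value may change between occurrences, and the constants in $O(\cdot)$.

The measure used in \cite{JF} is obtained by discarding a tangent eigenvector of $(J+J^\top)/2$. It agrees with \eqref{eq:S} when $f(x)$ is such an eigenvector, which we do not assume.

Let $u=f/|f|$ and $\nu=\mb/|f|$. Since $Du=(I-uu^\top)J/|f|$, the range of $Du$ is orthogonal to $u$, and
\begin{equation}\label{eq:nu}
\nu(x)=\max\{\ip{v}{Du(x)v}:\ |v|=1,\ v\bot u(x)\}.
\end{equation}
On balls contained in $\Omega_{r_0}$, the field $u$ has the regularity of $f$, and $\mb$ and $\nu$ are $C$-Lipschitz. The last fact holds because a rotation within $C|x-y|$ of the identity maps $u(x)^\bot$ onto $u(y)^\bot$.

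Suppose that $\dot w=J(x(t))w$, and let $w^\bot$ be the component of $w$ orthogonal to $f(x(t))$. Since $f(x(t))$ solves the same linear equation, $\dot w^\bot-Jw^\bot$ is parallel to $f$. Taking the scalar product with $w^\bot$ gives
\begin{equation}\label{eq:lin}
|w^\bot(t)|\le e^{S(t)}|w^\bot(0)|.
\end{equation}

A \emph{limit cycle} is an isolated closed orbit. It is \emph{exponentially stable} if its $n-1$ nontrivial Floquet multipliers have modulus less than $1$.

\begin{definition}
A solution \emph{locks} if it exists for all positive times and converges to an exponentially stable limit cycle $\Gamma\subset\Omega_{r_0}$ on which the integral of $\mb$ over a period is negative.
\end{definition}

For a solution that locks, $S(T)/T$ tends to the mean of $\mb$ on $\Gamma$, which is negative.

As in \cite{GHK,JF}, we compare trajectories after a change of time. The usual synchronization makes their difference orthogonal to one of the two velocities. We need a symmetric version.

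\begin{definition}
Let $F(x,y)=\ip{y-x}{u(x)+u(y)}$. The points $x,y$ are \emph{synchronized} if $F(x,y)=0$.
\end{definition}

\begin{lemma}\label{lem:sync}
There are constants $\tau_0\in(0,1/4]$ and $\delta_*\in(0,r_0/2]$ such that, for all $x\in\Omega$:
\begin{itemize}
\item[(a)] if $0<|t|\le2\tau_0$, then $x$ and $\xi_x(t)$ are not synchronized, and $|\xi_x(t)-x|\ge m|t|/2$;
\item[(b)] if $|y-x|\le\delta_*$, there is a unique $t\in[-\tau_0,\tau_0]$ for which $x$ and $\xi_y(t)$ are synchronized. It depends continuously on $y$, and $|t|\le C|y-x|$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\frac{d}{dt}F(x,\xi_y(t))=2|f(x)|+O(|\xi_y(t)-x|)$. If $\tau_0$ and $\delta_*$ are small, this is at least $m$ for $|t|\le2\tau_0$ and $|y-x|\le\delta_*$. Also $|F(x,y)|\le2|y-x|$. Taking $y=x$ gives (a). Requiring $2\delta_*<m\tau_0$ gives (b).
\end{proof}

\section{Proof of existence of a stable limit cycle}\label{sec:exist}
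We first estimate the distance between synchronized trajectories. One of them is allowed a defect $\eta$, which will be zero except in the application to Euler's method.

\begin{proposition}\label{prop:two}
After decreasing $\delta_*$, the following holds. Let $x:[a,b]\to\Omega$ be a continuous, piecewise $C^1$ curve with $|\dot x-f(x)|\le\eta\le\delta_*$. Let $y$ be a solution of \eqref{eq:dyn} such that $x(a)$ and $y(\theta_a)$ are synchronized and at distance less than $\delta_*$.

Then there is a continuous, piecewise $C^1$ function $\theta$, with $\theta(a)=\theta_a$, such that $x(t)$ and $y(\theta(t))$ are synchronized. It is defined on $[a,b]$, or until $\delta(t)=|y(\theta(t))-x(t)|$ reaches $\delta_*$. Writing $x=x(t)$ and $y=y(\theta(t))$, we have almost everywhere $\frac12\le\dot\theta\le\frac32$ and
\begin{gather}
\dot\delta\le\Big(\frac{\mb(x)+\dot\theta\,\mb(y)}{2}+C\delta^{s}\Big)\delta+C\eta,\label{eq:two}\\
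|\dot\theta\,\mb(y)-\mb(x)|\le C(\delta+\eta),\label{eq:drift}\\
\dot\delta\le(\mb(x)+C\delta)\,\delta+C\eta.\label{eq:one}
\end{gather}
\end{proposition}
\begin{proof}
The derivative of $F(x,y(\theta))$ in $\theta$ is at least $m$, so the implicit function theorem defines $\theta$. We use subscripts for values at $x$ and $y$, and put
\[
z=y-x,\qquad \sigma_x=|f(x)|,\qquad \sigma_y=\dot\theta\,|f(y)|.
\]
Then $\dot z=\sigma_yu_y-\sigma_xu_x+O(\eta)$. Differentiating $\ip{z}{u_x+u_y}=0$ gives
\[
(\sigma_y-\sigma_x)(1+\ip{u_x}{u_y})=O\big(\eta+\delta(1+|\sigma_y|)\big).
\]
For small $\delta_*$ this implies $\sigma_y-\sigma_x=O(\delta+\eta)$, hence $\dot\theta=1+O(\delta+\eta)$. The bounds on $\dot\theta$, the continuation of $\theta$ and \eqref{eq:drift} follow. Since \eqref{eq:one} is a consequence of \eqref{eq:two} and \eqref{eq:drift}, it remains to prove \eqref{eq:two}.

Almost everywhere on $\{\delta=0\}$ we have $\dot\delta=0$. So assume $\delta>0$ and let $v=z/\delta$. In the identity
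\[
\sigma_yu_y-\sigma_xu_x=\tfrac12(\sigma_x+\sigma_y)(u_y-u_x)+\tfrac12(\sigma_y-\sigma_x)(u_x+u_y),
\]
the last term is orthogonal to $v$. Therefore
\begin{equation}\label{eq:p1}
\dot\delta=\tfrac12(\sigma_x+\sigma_y)\ip{v}{u_y-u_x}+O(\eta).
\end{equation}
On $[0,1]$, the function $\lambda\mapsto Du(x+\lambda z)$ is within $O(\delta^s)$ of an affine function. The trapezoidal rule is exact on affine functions, so
\begin{equation}\label{eq:p2}
u_y-u_x=\tfrac12(Du_x+Du_y)z+O(\delta^{1+s}).
\end{equation}
By synchronization, $\ip{v}{u_y}=-\ip{v}{u_x}$. Call this number $p$; then $p=\frac12\ip{v}{u_y-u_x}=O(\delta)$. Write $v=v_x-pu_x=v_y+pu_y$, where $v_x\bot u_x$, $v_y\bot u_y$ and $|v_x|^2=|v_y|^2=1-p^2$. The field $k=Du\,u$ is Lipschitz, and the range of $Du$ is orthogonal to $u$. Hence, by \eqref{eq:nu},
\begin{align}
\ip{v}{(Du_x+Du_y)v}
&=\ip{v_x}{Du_xv_x}+\ip{v_y}{Du_yv_y}+p\ip{v}{k_y-k_x}\notag\\
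&\le\nu_x+\nu_y+C\delta^2.\label{eq:p3}
\end{align}
Finally,
\begin{align*}
\tfrac14(\sigma_x+\sigma_y)(\nu_x+\nu_y)
&=\tfrac12(\sigma_x\nu_x+\sigma_y\nu_y)-\tfrac14(\sigma_y-\sigma_x)(\nu_y-\nu_x)\\
&=\tfrac12\big(\mb(x)+\dot\theta\,\mb(y)\big)+O\big((\delta+\eta)\delta\big).
\end{align*}
Together with \eqref{eq:p1}--\eqref{eq:p3} and $s\le2$, this gives \eqref{eq:two}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:one} is the usual tube estimate, and extra smoothness does not improve it. Inequality \eqref{eq:two} does improve, but it is useful only when contraction is known along \emph{both} trajectories. This is the case for two pieces of the same trajectory.
\end{remark}

The next statement is the classical closing argument, with the dependence on the contraction rate made explicit.

\begin{proposition}\label{prop:close}
There is a constant $\kappa>0$ with the following property. Let $x$ be a solution with $x([a,b])\subset\Omega$ and $b-a\ge\tau_0$, and let $c\in(0,1]$. If
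\[
S(t)-S(a)\le-c(t-a)\ \text{ on }[a,b],\qquad |x(b)-x(a)|\le\kappa c^2,
\]
then $x$ locks.
\end{proposition}
\begin{proof}
Take $a=0$. Let $\Sigma$ be the hyperplane through $x(0)$ orthogonal to $f(x(0))$. Let $\Delta=\Sigma\cap B(x(0),R)$ with $R=\kappa_1c$. We choose $\kappa_1$ small, and then $\kappa\le\kappa_1$ smaller still.

For $p\in\Delta$, synchronize $\xi_p$ with $x$ by Lemma~\ref{lem:sync}(b), so that $|\theta(0)|+\delta(0)\le CR$. As long as $C\delta\le c/2$, inequality \eqref{eq:one} gives $\delta(t)\le\delta(0)e^{-ct/2}$. For small $\kappa_1$ this therefore holds on all of $[0,b]$.

The point $\xi_p(\theta(b))$ is then within $CR$ of $x(0)$. So $\xi_p$ crosses $\Sigma$ transversally at a locally unique time $t(p)=\theta(b)+O(R)>0$. This time is continuous in $p$, hence $C^1$ by the implicit function theorem. Let $\Pi(p)=\xi_p(t(p))$. By \eqref{eq:drift} and $b\ge\tau_0$,
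\begin{equation}\label{eq:round}
\int_0^{t(p)}\mb(\xi_p(t))\,dt\le-cb+CRb+CR\le-\tfrac34cb .
\end{equation}
Let $w$ be parallel to $\Sigma$. The vector $D\Pi(p)w$ differs from the image of $w$ under the linearized flow by a multiple of $f(\Pi(p))$. It is orthogonal to $f(x(0))$, which makes an angle $O(R)$ with $f(\Pi(p))$. So \eqref{eq:lin} and \eqref{eq:round} give
\[
\|D\Pi(p)\|\le(1+CR)e^{-3cb/4}\le e^{-c\tau_0/2}\le1-c\tau_0/4 .
\]
For small $\kappa$ we also have $|\Pi(x(0))-x(0)|\le C\kappa c^2\le Rc\tau_0/4$. Thus $\Pi$ is a contraction of $\Delta$ into itself. Its fixed point lies on a closed orbit $\Gamma\subset\Omega_{r_0}$, which is exponentially stable because $\|D\Pi\|<1$. This orbit attracts $\Delta$, and in particular $x(0)$. By \eqref{eq:round}, the integral of $\mb$ over $\Gamma$ is negative.
\end{proof}

We can now state the main criterion. The size of $\Omega$ enters through the nondecreasing function
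\begin{equation}\label{eq:Phi}
\Phi(T)=\int_0^1\min\{T,\ V(r)\,r^{1-n}\}\,r^{s-1}\,dr .
\end{equation}

\begin{theorem}\label{th:main}
Assume {\rm(A)}. There is a constant $K=K(n,s,r_0,m,M)$ with the following property. Put
\[
H(T)=2\log T+K(1+\Phi(T)).
\]
If $T\ge2$, $x$ is a solution with $x([0,T])\subset\Omega$, and
\begin{equation}\label{eq:crit}
S(t)\le-H(T)\quad\text{for all }t\in[T/3,T],
\end{equation}
then $x$ locks.
\end{theorem}
\begin{proof}
We choose constants in the order $\varepsilon$ (small), $K_1$ (large), $K$ (large), and write $H=H(T)$.

\emph{Step 1: a local contraction rate.} For $t\in[0,T]$ let
\[
W(t)=e^{sS(T)}+\int_t^Te^{sS(t')}\,dt',\qquad
\rho(t)=\frac{e^{sS(t)}}{W(t)}=-\frac{\dot W(t)}{W(t)} .
\]
Since $|\dot S|\le M$, we have $\rho\le\rho_0:=e^{sM}$. To see this, use the integral in $W$ if $T-t\ge1$, and the first term otherwise. Consequently $\log W$ and $\log\rho$ are $C$-Lipschitz, and $W(0)\ge1/\rho_0$.

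The function $S(t)+t/T$ vanishes at $0$ and is at most $1-H$ on $[T/3,T]$. Let $a<T/3$ be the last time at which it equals $2-H$. Then
\begin{equation}\label{eq:pliss}
S(t)\le S(a)-\frac{t-a}{T}\le2-H\qquad\text{for }t\in[a,T].
\end{equation}
In particular $W(a)\le(T+1)e^{s(2-H)}$. Put
\[
W_*=(K_1T^2e^{-H})^s=\big(K_1e^{-K(1+\Phi(T))}\big)^s .
\]
For $K_1\ge e^2$ and $K$ large, $W(a)<W_*<W(0)$. So there is $t_0\in(0,a)$ with $W(t_0)=W_*$, and
\begin{equation}\label{eq:lower}
\int_0^{t_0}\rho\,dt=\log\frac{W(0)}{W_*}\ge sK(1+\Phi(T))-\log(\rho_0K_1^s).
\end{equation}

\emph{Step 2: a close return forces locking.} Suppose that there are $t_1,t'\in[0,t_0]$ with
\begin{equation}\label{eq:return}
t'-t_1>2\tau_0,\qquad |x(t')-x(t_1)|^s\le\varepsilon\sqrt{\rho(t_1)\rho(t')}.
\end{equation}
By Lemma~\ref{lem:sync}(b), $x(t_1)$ is synchronized with some $x(t_2)$, where $|t_2-t'|\le\tau_0$. The Lipschitz bounds of Step~1 give, for a constant $C_1$,
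\[
|x(t_2)-x(t_1)|^s\le C_1\varepsilon\sqrt{\rho(t_1)\rho(t_2)},\qquad
Q:=\sqrt{W(t_1)W(t_2)}\ge W_*/C .
\]
Apply Proposition~\ref{prop:two} on $[t_1,a]$ with $y=x$, $\eta=0$ and $\theta(t_1)=t_2$. As long as $\theta$ is defined,
\begin{equation}\label{eq:shift}
t+\tau_0<\theta(t)\le T/3+\tau_0+T/2<T .
\end{equation}
The upper bound comes from $\dot\theta\le3/2$. For the lower bound, $\theta(t)-t$ starts above $\tau_0$ and can never equal $\tau_0$, by Lemma~\ref{lem:sync}(a).

Let $P(t)=\exp\big(\frac s2[S(t)+S(\theta(t))]\big)$ and $g=\delta^s/P$. By \eqref{eq:two},
\begin{equation}\label{eq:riccati}
\dot g\le CPg^2 .
\end{equation}
Moreover,
\[
g(t_1)\le\frac{C_1\varepsilon}{Q},\qquad P(t)\le\rho_0Q,\qquad \int_{t_1}^tP\le2Q .
\]
The second bound holds because $W$ decreases. The third follows from the Cauchy--Schwarz inequality and $\dot\theta\ge1/2$.

As long as $g\le2C_1\varepsilon/Q$, inequality \eqref{eq:riccati} gives $g(t)\le g(t_1)e^{4CC_1\varepsilon}$, which is less than $2C_1\varepsilon/Q$ for small $\varepsilon$. So this bound persists. It implies $\delta^s\le2C_1\varepsilon\rho_0<\delta_*^s$, and hence $\theta$ is defined on all of $[t_1,a]$. By \eqref{eq:pliss} and \eqref{eq:shift},
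\[
|x(\theta(a))-x(a)|^s\le\frac{2C_1\varepsilon P(a)}{Q}\le\frac{Ce^{-sH}}{W_*}=\frac{C}{(K_1T^2)^s}.
\]
For large $K_1$, Proposition~\ref{prop:close} applies on $[a,\theta(a)]$ with $c=1/T$, and $x$ locks.

\emph{Step 3: a close return exists.} Suppose that \eqref{eq:return} never holds. For $\lambda\in(0,\rho_0]$ let
\[
E_\lambda=\{t\in[0,t_0]:\rho(t)\ge\lambda\},\qquad r=\tfrac12(\varepsilon\lambda)^{1/s}\le1 .
\]
If $t,t'\in E_\lambda$ and $x(t),x(t')$ lie in the same ball $B(p,r)$, then $|t-t'|\le2\tau_0$. Lemma~\ref{lem:sync}(a) improves this to $|t-t'|\le4r/m$. By Fubini's theorem, with $|\cdot|$ also denoting length,
\[
|E_\lambda|\,\vol B(0,r)=\int_{\Omega_r}\big|\{t\in E_\lambda:x(t)\in B(p,r)\}\big|\,dp\le\frac{4r}{m}V(r).
\]
Hence $|E_\lambda|\le\min\{T,CV(r)r^{1-n}\}$. Changing the variable from $\lambda$ to $r$ gives
\[
\int_0^{t_0}\rho\,dt=\int_0^{\rho_0}|E_\lambda|\,d\lambda\le\frac{C}{\varepsilon}\,\Phi(T).
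\]
For large $K$ this contradicts \eqref{eq:lower}.
\end{proof}

\begin{remark}\label{rk:Phi}
Nothing is assumed about the solution after time $T$. Splitting \eqref{eq:Phi} at $r=T^{-1/(n-1)}$ gives
\[
\Phi(T)\le C(1+V(1))\,T^\beta\quad\text{if }\beta>0,\qquad
\Phi(T)\le\frac12+\int_{T^{-1/2}}^1V(r)\,\frac{dr}{r}\quad\text{in the critical case}.
\]
Thus $H(T)$ is at most a multiple of $T^\beta$ or of $\log T$, respectively.
\end{remark}

Condition \eqref{eq:crit} can be replaced by a condition at a single time. Let $\Psi(T)=T^\beta$ if $\beta>0$, and $\Psi(T)=(\log T)^2$ in the critical case.

\begin{corollary}\label{cor:one}
Assume {\rm(A)}. There is a constant $K'$, depending also on $V(1)$, such that a solution locks whenever $x([0,T])\subset\Omega$ and $S(T)\le-K'\Psi(T)$ for some $T\ge2$.
\end{corollary}
\begin{proof}
Suppose that $x$ does not lock. Let $T_j=(2/3)^jT$, let $k$ be the first index with $T_k<3$, and let $M_j$ be the maximum of $S$ on $[T-T_j,T]$.

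We claim that $M_j-M_{j+1}\le H(T_j)$ for $j<k$. Otherwise $M_j$ is attained at a time $a$ with $2\le T_{j+1}<T-a\le T_j$. The last two thirds of $[a,T]$ lie in $[T-T_{j+1},T]$, where $S-S(a)\le-H(T_j)\le-H(T-a)$. Theorem~\ref{th:main}, applied from time $a$, would then show that $x$ locks.

Since $M_0\ge0$ and $S(T)\ge M_k-3M$, we get $S(T)\ge-3M-\sum_{j<k}H(T_j)$. By Remark~\ref{rk:Phi}, this exceeds $-K'\Psi(T)$ for large $K'$.
\end{proof}

\section{Attractivity criteria for exact and Euler trajectories}\label{sec:attr}
For a trajectory observed for all time, Theorem~\ref{th:main} gives the announced gap.

\begin{theorem}\label{th:gap}
Let $x(t)$, $t\ge0$, be a bounded solution with $\omega$-limit set $\omega$, and suppose that its closure $\Omega$ satisfies {\rm(A)}. Either $x$ locks, in which case $S(T)/T$ has a negative limit, or all of the following hold.
\begin{itemize}
\item[(i)] $S(T)>-K'\Psi(T)$ for all $T\ge2$.
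\item[(ii)] In the critical case,
\[
\limsup_{T\to\infty}\frac{S(T)}{\log T}\ge-2-\frac K2\vol(\omega).
\]
\item[(iii)] We have $\limsup_{T\to\infty}\,(S(T)+2\log T)>-\infty$ in each of the following situations:
\begin{itemize}
\item[(a)] $\Omega$ has upper box dimension less than $1+s$, for any $n\ge3$;
\item[(b)] we are in the critical case, and $S_+:=\sup_{t'\le t}\,(S(t)-S(t'))$ is finite.
\end{itemize}
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $x$ does not lock. Statement (i) is Corollary~\ref{cor:one}. By Theorem~\ref{th:main}, every interval $[T/3,T]$ with $T\ge2$ contains a time $t$ with
\begin{equation}\label{eq:often}
S(t)>-H(T)\ge-H(3t).
\end{equation}
The trajectory itself has zero volume, so $V(r)\to\vol(\omega)$ as $r\to0$. In the critical case, Remark~\ref{rk:Phi} gives $\Phi(T)\le(\frac12\vol(\omega)+o(1))\log T$, and \eqref{eq:often} yields (ii). In situation (a), $V(r)r^{d_0-n}$ is bounded on $(0,1]$ for some $d_0<1+s$. So $\Phi$ is bounded, and \eqref{eq:often} yields (iii).

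In situation (b), suppose for contradiction that $S(t)+2\log t\to-\infty$. We repeat the proof of Theorem~\ref{th:main} with different weights:
\[
W(t)=\int_t^\infty e^{S(t')}\,dt',\qquad \rho=e^S/W,\qquad r(t)=\sqrt{\varepsilon\rho(t)} .
\]
Here $\varepsilon$ is small and depends also on $S_+$. Again $\rho$ is bounded and $\log\rho$ is Lipschitz. Since $W(t)\to0$, we have $\int_0^\infty\rho\,dt=\infty$.

Assume that the balls $B(x(t),r(t))$ and $B(x(t'),r(t'))$ are disjoint whenever $|t-t'|>2\tau_0$. The balls containing a given point $p$ then have comparable radii. By Lemma~\ref{lem:sync}(a), their times lie in an interval of length at most $C$ times any of these radii. As $n=3$, we obtain
\[
\int_0^\infty r(t)^2\,dt=C\int_{\Omega_1}\int_{\{t:\,|x(t)-p|\le r(t)\}}\frac{dt}{r(t)}\,dp\le CV(1),
\]
which is impossible. So two such balls meet. After synchronization we have times $t_2>t_1+\tau_0$ with
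\[
|x(t_2)-x(t_1)|^2\le C\varepsilon\bar\rho,\qquad \bar\rho=\max\{\rho(t_1),\rho(t_2)\}.
\]
Define $\theta$, $P=e^{S(t)+S(\theta(t))}$ and $g=\delta^2/P$ as before. Each of the two factors of $P$ is at most $e^{S_+}$ times its initial value. Bounding one factor in this way and integrating the other gives
\[
\int_{t_1}^tP\le2e^{S_+}P(t_1)/\bar\rho,\qquad\text{and also}\qquad P(t)\le e^{2S_+}P(t_1).
\]
For small $\varepsilon$, inequality \eqref{eq:riccati} therefore gives $g(t)\le2g(t_1)$ and $\delta(t)<\delta_*$ for all $t\ge t_1$.

Now let $T$ be large and put $H=-\max_{[T/3,T]}S$, so that $H-2\log T\to\infty$. Define $a$ as in \eqref{eq:pliss}. Since $S(a)\le2-H$, we have $a\to\infty$. Eventually $a>t_1$ and $a+\tau_0<\theta(a)\le t_2+T/2<T$. Moreover
\[
\delta(a)\le\sqrt{2g(t_1)}\,e^{2-H}=o(T^{-2}).
\]
Proposition~\ref{prop:close} with $c=1/T$ shows that $x$ locks, a contradiction.
\end{proof}

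\begin{remark}
If $\operatorname{div}f<0$ on the compact invariant set $\omega$, then $\vol(\omega)=0$. So for a dissipative $C^3$ system in $\R^3$, a bounded trajectory away from equilibria locks as soon as $S(T)\le-(2+\epsilon)\log T$ for some $\epsilon>0$ and all large $T$. No bound on $f$ appears in this condition. By (iii)(b), dissipativity can be replaced by $\mb\le0$ along the trajectory.
\end{remark}

\begin{example}\label{ex:two}
The coefficient $2$ cannot be lowered. With $R^2=x_1^2+x_2^2$, take
\[
\dot x_1=-x_2-x_1(R^2-1)^2,\qquad \dot x_2=x_1-x_2(R^2-1)^2,\qquad \dot x_3=-x_3 .
\]
Then $\dot R=v(R):=-R(R^2-1)^2$. Along a solution with $R(0)>1$ and $x_3=0$, we have $R^2-1\sim1/(2t)$ and $|v(R)|\sim1/(4t^2)$. In the cylindrical frame, the symmetric part of $J$ is $\operatorname{diag}(v'(R),v(R)/R,-1)$. Hence $\mb=v'(R)+O(v(R)^2)$ for large $t$. Since $v'(R)=\frac{d}{dt}\log|v(R)|$, we get
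\[
S(T)=-2\log T+O(1).
\]
The bounded term tends to $-\infty$ with $R(0)$ as far as the contribution of $v'$ is concerned, but it need not be computed: multiplying $f$ by a constant $\lambda$ replaces $S(T)$ by $S(\lambda T)$. For large $\lambda$ we thus have $S(T)\le-2\log T$ for all large $T$. The solution converges to the circle $R=1$, $x_3=0$, which is unstable from the inside.
\end{example}

We turn to Euler's method with time-step $h$. Let $\tilde x_{i+1}=\tilde x_i+hf(\tilde x_i)$, and let $\tilde x(t)$ be the polygon with $\tilde x(ih)=\tilde x_i$. The difficulty is that discretization errors are amplified wherever $\mb>0$, and a negative average puts no bound on the length of these stretches. Corollary~\ref{cor:one} lets us work on a window where the amplification is bounded in advance.

\begin{theorem}\label{th:euler}
Assume {\rm(A)}. There is a constant $K''$, depending also on $\Omega$, with the following property. For $c\in(0,1/2]$ put
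\[
H_c=K''c^{\,1-(n-1)/s}\quad\text{if }\beta>0,\qquad H_c=K''\log^2(1/c)\quad\text{in the critical case}.
\]
Suppose that $\tilde x([0,Nh])\subset\Omega$ and
\[
h\le e^{-2H_c},\qquad Nh\ge H_c/c,\qquad \frac1N\sum_{i=0}^{N-1}\mb(\tilde x_i)\le-c .
\]
Then \eqref{eq:dyn} has an exponentially stable limit cycle in $\Omega_{r_0}$ whose basin of attraction meets the polygon $\tilde x([0,Nh])$.
\end{theorem}
\begin{proof}
Put $T_c=H_c/c$. Let $\tilde S$ be the continuous function with $\tilde S(0)=0$ and slope $\mb(\tilde x_i)$ on $(ih,(i+1)h)$. Cut $[0,Nh]$ into equal intervals with length in $[T_c,2T_c]$. On one of them, $\tilde S$ decreases by at least $H_c$. Let $[a,b]$ be a shortest subinterval with this property. By minimality,
\[
\tilde S(a)-H_c=\tilde S(b)\le\tilde S(t)\le\tilde S(a)\qquad\text{on }[a,b].
\]

Apply Proposition~\ref{prop:two} to $\tilde x$ and $y=\xi_{\tilde x(a)}$, with $\theta(a)=0$ and $\eta=M^2h$. The slope of $\tilde S$ differs from $\mb(\tilde x(t))$ by $O(h)$. As long as $\delta\le T_c^{-2}$, inequality \eqref{eq:one} and Gronwall's lemma give
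\[
\delta(t)\le Ch\int_a^te^{\tilde S(t)-\tilde S(t')}\,dt'\le ChT_ce^{H_c}\le CT_ce^{-H_c}.
\]
For large $K''$ we have $CT_ce^{-H_c}<T_c^{-2}<\delta_*$, uniformly in $c$. So $\delta\le T_c^{-2}$ on all of $[a,b]$. Thus $y([0,\theta(b)])\subset\Omega_{r_0/2}$, and by \eqref{eq:drift},
\[
\int_0^{\theta(b)}\mb(y(t))\,dt\le-H_c+CT_c(T_c^{-2}+h)\le1-H_c .
\]
Also $2\le(H_c-1)/M\le\theta(b)\le3T_c$.

Let $K'$ be the constant of Corollary~\ref{cor:one} for the set $\Omega_{r_0/2}$, which satisfies (A) with $r_0/2$ in place of $r_0$. The ratio $\Psi(3T_c)/H_c$ equals $(3K'')^\beta/K''$ if $\beta>0$. In the critical case it is at most $C(\log K'')^2/K''$. For large $K''$ we therefore have $H_c-1\ge K'\Psi(3T_c)$, and $y$ locks.
\end{proof}

\section{Optimality of the exponent}\label{sec:sharp}
To reach the bound of Corollary~\ref{cor:one}, a trajectory should fill a region of $\R^n$ with spacing $1/N$, which takes time $N^{n-1}$, while contracting at rate $N^{-s}$. The motion that fills the region must not add more than this to $\mb$. We obtain it from nested rotations.

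\begin{theorem}\label{th:sharp}
Let $n\ge3$ and $s\in[1,2]$ with $\beta>0$. There are a compact set $\Omega\subset\R^n$ and constants $r_0,m,M,\kappa_0>0$ with the following property. For every large integer $N$, some vector field satisfies {\rm(A)} with these constants, has no limit cycle, and has a solution that stays in $\Omega$ and satisfies:
\begin{itemize}
\item[(a)] $\mb(x(t))\le-N^{-s}$ for $0\le t\le N^{n-1}$;
\item[(b)] $S(T)\le-\kappa_0T^\beta/(\log T)^2$ for all large $T$;
\item[(c)] $x(t)$ does not converge to any closed orbit.
\end{itemize}
\end{theorem}
\begin{proof}
Put $d=n-1$. For $k\ge1$ let $N_k=2^{k-1}N$ and $\ell_k=k^{-2}$, and let $Z=6\sum_k\ell_k$. In this proof, constants do not depend on $N$, on $k$, or on the amplitude $A$ introduced below. We choose $A$ large, and then $N$ large.

\emph{Coordinates.} We use angles $\varphi_1,\dots,\varphi_d\in\R/2\pi\mathbb Z$ and a real coordinate $\varphi_n=\zeta\in(-2,Z+1)$. By iterated revolution, the product of an $(n-3)$-torus and an interval embeds smoothly in $\R^{n-2}$. Fix such an embedding $(\varphi_3,\dots,\varphi_n)\mapsto(q,x_4,\dots,x_n)$ with $0<q<1$, and set
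\[
R=2+q\cos\varphi_2,\qquad x_1=R\cos\varphi_1,\qquad x_2=R\sin\varphi_1,\qquad x_3=q\sin\varphi_2 .
\]
These are coordinates on an open subset of $\R^n$. Let $\partial_j$ be the coordinate fields and $\Omega=\{-1\le\zeta\le Z\}$. The Euclidean metric is
\[
R^2d\varphi_1^2+q^2d\varphi_2^2+dq^2+dx_4^2+\dots+dx_n^2 .
\]
It does not depend on $\varphi_1$, and it depends on $\varphi_2$ only through $R$. Taking its Lie derivatives gives, for every vector $v$,
\begin{equation}\label{eq:killing}
\ip{v}{D\partial_1\,v}=0,\qquad \ip{v}{D\partial_2\,v}=R\,\frac{\partial R}{\partial\varphi_2}\,d\varphi_1(v)^2 .
\end{equation}
The field $\partial_1=(-x_2,x_1,0,\dots,0)$ extends to $\R^n$.

\emph{The carrier field.} Divide $[0,Z)$ into consecutive blocks, the $k$-th consisting of six intervals of length $\ell_k$. Let
\[
f_0=\partial_1+\sum_{j=1}^d\alpha_j(\zeta)\,\partial_{j+1},
\]
where the smooth functions $\alpha_j$ are defined on block $k$ as follows.
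\begin{itemize}
\item On the first three intervals, $\alpha_j=N_k^{-j}$.
\item On the fourth, $\alpha_d$ increases to $N_k^{-1}$.
\item On the fifth, each $\alpha_j$ with $j<d$ decreases to $N_{k+1}^{-j}$.
\item On the sixth, $\alpha_d$ decreases to $N_{k+1}^{-d}$.
\end{itemize}
Functions not mentioned stay constant. Each change uses a rescaled copy of one monotone smooth step function. For $\zeta\le0$, let $\alpha_j$ be $N^{-j}$ times a fixed cutoff, equal to $1$ near $0$ and positive exactly for $\zeta>-1$. For $\zeta\ge Z$, let $\alpha_j=0$.

On block $k$, the $i$-th derivative of $\alpha_j$ is at most $C_iN_k^{-1}\ell_k^{-i}$ in size, which tends to $0$ with $k$. So $f_0$, extended by $\partial_1$ outside $\Omega$, is smooth, with bounds independent of $N$. Let $x(t)$ be a solution for $f_0$ starting at $\zeta=1$, the beginning of the second interval of the first block. Along it, $\zeta$ increases to $Z$.

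\emph{The contracting terms.} Let $\chi_k(\zeta)\in[0,1]$ be a rescaled copy of a fixed smooth bump, supported inside the first three intervals of block $k$ and equal to $1$ on the second. On these three intervals the phases
\[
\psi_{k,j}=N_k\varphi_{j+1}-\varphi_j-\gamma_{k,j}\qquad(1\le j\le d)
\]
are constant along $x(t)$. Choose the numbers $\gamma_{k,j}$ so that they vanish there. Define
\[
G_k=-AN_k^{-1-s}\chi_k(\zeta)\sum_{j=1}^d\sin\psi_{k,j}\;\partial_{j+1},\qquad f=f_0+\sum_kG_k .
\]
Each $G_k$ vanishes along $x(t)$, so $x(t)$ is also a solution for $f$.

The derivatives of $G_k$ of order $i\le3$ are $O(AN_k^{i-1-s})$. If $s=1$, the maps $DG_k$ tend uniformly to $0$ and are $CA$-Lipschitz. If $s>1$, the maps $D^2G_k$ tend uniformly to $0$ and, by interpolation, are $(s-1)$-H\"older with constant $CA$. The supports are disjoint, so summation at most doubles these constants. Finally, $|\partial_1|>1$ on $\Omega$ and $f-\partial_1$ is uniformly small for large $N$. Hence (A) holds with constants independent of $N$.

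\emph{The measure along the solution.} Let $x(t)$ be in block $k$, and let $v$ be a unit vector orthogonal to $f(x(t))=\partial_1+O(N_k^{-1})$. Then $d\varphi_1(v)=\ip{v}{\partial_1}/R^2=O(N_k^{-1})$. Since the phases vanish along $x(t)$ on the support of $\chi_k$,
\[
DG_k\,v=-AN_k^{-s}\chi_k\sum_{j=1}^d\big(d\varphi_{j+1}(v)-N_k^{-1}d\varphi_j(v)\big)\partial_{j+1}
=-AN_k^{-s}\chi_k\big(v+O(N_k^{-1})\big).
\]
Using \eqref{eq:killing}, and $\alpha_j\le N_k^{-2}$ for $2\le j<d$, we obtain
\begin{equation}\label{eq:mux}
\mb(x(t))\le-\frac A2\chi_kN_k^{-s}+C\Big(N_k^{-2}+\alpha_d+\sum_{j=1}^d|\alpha_j'|\Big).
\end{equation}
For $0\le t\le N^d$ we have $\chi_1=1$, $\alpha_d=N^{-d}$ and $\alpha_j'=0$. This proves (a) for large $A$.

Put $h_k=\ell_kN_k^{d-s}$. The solution spends time $\ell_kN_k^d$ in the second interval of block $k$. So the first term of \eqref{eq:mux} contributes at most $-Ah_k/2$ over the block. The total time in the block is at most $6\ell_k(2N_k)^d$. Since $dt=d\zeta/\alpha_d$, the remaining integrals over the block satisfy
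\[
\int\alpha_d\,dt\le6\ell_k,\qquad \int|\alpha_d'|\,dt\le2d\log N_{k+1},\qquad \int|\alpha_j'|\,dt\le1\quad(j<d).
\]
The last bound holds because $\alpha_d=N_k^{-1}$ wherever $\alpha_j'\ne0$. The positive terms of \eqref{eq:mux} thus contribute at most $C(\ell_kN_k^{d-2}+\log N_k)$. For large $N$ this is at most $Ch_k$, because $s\le2$ and $s<d$.

Suppose that $x(T)$ lies in block $k+1$. Since $h_{k+1}\le2^dh_k$, for large $A$ we have
\[
S(T)\le\sum_{i\le k}\Big(C-\frac A2\Big)h_i+Ch_{k+1}\le-h_k=-k^{-2}N_k^{d-s}.
\]
Also $2^k\le\ell_kN_k^d\le T\le CN_k^d$. This proves (b).

The $\omega$-limit set lies in the torus $\zeta=Z$, where every orbit has constant $\varphi_2$. Along $x(t)$, the angle $\varphi_2$ increases in block $k$ by at least $\ell_kN_k^{d-1}$, which tends to infinity. This proves (c).

\emph{Absence of limit cycles.} The complement of $\{-1<\zeta<Z\}$ is invariant. Its closed orbits are circles of the rotation $\partial_1$, and none of them is isolated.

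Suppose that there is a closed orbit in $\{-1<\zeta<Z\}$. On a level of $\zeta$ where all $\chi_k$ vanish we have $\dot\zeta>0$, so the orbit cannot meet such a level. It therefore lies in $\{\chi_k>0\}$ for a single $k$. There
\[
\dot\psi_{k,j}=-AN_k^{-s}\chi_k\big(\sin\psi_{k,j}-N_k^{-1}\sin\psi_{k,j-1}\big),
\]
where the last term is absent for $j=1$. Thus $\cos\psi_{k,1}$ is nondecreasing, and periodicity forces $\sin\psi_{k,1}\equiv0$. By induction, $\sin\psi_{k,j}\equiv0$ for all $j$. But then $\dot\zeta=N_k^{-d}>0$, a contradiction.
\end{proof}

\begin{remark}
Take $T=N^{n-1}$ in (a). Then $S(t)\le-T^\beta/3$ on $[T/3,T]$. So, when $\beta>0$, the order $T^\beta$ in Theorem~\ref{th:main} and Corollary~\ref{cor:one} cannot be replaced by $o(T^\beta)$. For small $h$, the Euler trajectory from the same point has average measure below $-c=-N^{-s}/2$ over this time. Hence the duration $H_c/c=K''c^{-(n-1)/s}$ in Theorem~\ref{th:euler} also has the optimal order. Part (b) shows that the exponent $\beta$ cannot be lowered even for one fixed vector field.
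\end{remark}

\section{Final Remarks}\label{sec:final}
Away from equilibria, and for regularity $C^{1+s}$ with $1\le s\le2$, we have determined the order of the integrated transverse contraction that forces a stable limit cycle. It is $T^{1-s/(n-1)}$ for $s<n-1$, and $\log T$, in the sense of \eqref{eq:crit}, for $C^3$ systems in $\R^3$. A linear change of coordinates extends the results to the norms $\sqrt{x^\top Px}$. The hypotheses concern the integral of $\mb$; we make no claim under the weaker assumption that the linearized flow itself decays. The constants have not been optimized for numerical use.

Several questions remain. In the critical case, we do not know whether the volume term in Theorem~\ref{th:gap}(ii) can be removed, or whether $(\log T)^2$ can be replaced by $\log T$ in Corollary~\ref{cor:one}. We have not shown that the condition on the time-step in Theorem~\ref{th:euler} is necessary. Finally, the counterexamples for $n\ge4$ and $s=2$ have only Lipschitz second derivatives. It would be interesting to know whether more smoothness gives a logarithmic threshold in every dimension.

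\end{document}
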